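# Guarantees for Decision-Relevant Concept Selection from a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Relevant Selection (DRS) algorithm of Raman, Milani, and Fang uses an integer program to choose the concepts that an interpretable agent observes. Its main guarantee is that the chosen concepts minimize abstraction error, and that error and value degrade gracefully when action values are estimated. The existing proof describes the structure of an exact optimum, transfers the result to estimated values, and imports a theorem on state abstraction. We show that one exchange proves optimality and robustness together: any badly merged pair of states yields a cheaper solution of the program. The argument works for every value of the coverage parameter $\rho$, whereas the earlier optimality theorem assumes $\rho=0$. We then derive the value bound directly from the Bellman equations, so the whole proof is self-contained.

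## 1 Introduction

A concept-based policy sees a state only through a few human-readable binary features. States with the same features receive the same action, so the choice of features limits how well the policy can perform. Raman et al. (2026) automate this choice with DRS. Their main result is the pair of theorems in their Section 4.2:

1. With exact action values and $\rho=0$, DRS attains the least abstraction error $\epsilon^*$ possible with $k$ concepts.
2. With action values accurate to $\delta$, it attains error at most $\epsilon^*+4\delta$ and loses at most $2(\epsilon^*+4\delta)/(1-\gamma)^2$ in value.

Theirs is the only proof of this result that we know. It sorts the pairs of states, extracts a threshold from an optimal solution, identifies that threshold with the abstraction error, and argues that no smaller threshold is achievable. A second argument introduces an estimated abstraction error and passes to it and back. The value bound is then quoted from Abel et al. (2016), who prove it by two inductions over auxiliary processes.

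Our observation is that the optimum never needs to be described. Suppose DRS merges two states that are too far apart. We place a threshold at *that pair* and switch to a competing concept set. This can only raise the program's separation variables, so it preserves the coverage constraint and lowers the cost. Estimation error enters through one chain of inequalities, and the exact theorem is the case $\delta=0$.

**Contributions:** We (i) replace the separate optimality and robustness proofs with one exchange; (ii) remove the restriction $\rho=0$; and (iii) prove the value bound without quoting an abstraction theorem. The simplification we claim is (i). Part (iii) uses classical ideas, which we credit in Section 5.

## 2 Preliminaries

**Reinforcement Learning.** We work in a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,R,\gamma)$ with $0\le\gamma<1$. We write $V^\pi$ and $Q^\pi$ for the value and action-value functions of a policy $\pi$, and $V^*$ and $Q^*$ for those of a deterministic optimal policy $\pi^*$. We use only the inequality $V^\pi\le V^*$ and the Bellman equations, which for deterministic $\pi$ read

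$$
Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)),\qquad V^*(s)=\max_aQ^*(s,a).
$$

**Concept-Based Models.** A concept bank consists of functions $c_1,\dots,c_K:\mathcal S\to\{0,1\}$. A subset $\mathbf c$ of the bank *merges* a pair of states if each of its concepts takes the same value on both. Otherwise it *separates* the pair.

**State Abstractions.** Merging partitions $\mathcal S$ into *cells*, and $[s]$ denotes the cell containing $s$. A policy is *based on* $\mathbf c$ if it is constant on each cell.

## 3 Decision-Relevant Concepts

### 3.1 Problem Setting

We select a set $\mathbf c$ of at most $k$ concepts and act with a policy $\pi_{\mathbf c}$ based on it. Three descriptions of $\pi_{\mathbf c}$ arise in Raman et al. (2026) and the theorem they quote. We cover all three. Let $w\ge0$ be any state weights that sum to one on each cell.

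- **(A) Best concept-based policy.** Among policies based on $\mathbf c$, the policy $\pi_{\mathbf c}$ has the greatest value at the start state under consideration. This corresponds to their Section 3.1. Section 4.2 below treats random start states.

- **(B) Averaged action values.** The policy $\pi_{\mathbf c}$ is greedy for $\bar Q(s,a)=\sum_{u\in[s]}w(u)Q^*(u,a)$. This is the formula in their Theorem 2.1, with the action value of a cell read as an average.

- **(C) Abstract MDP.** As in Abel et al. (2016), the policy $\pi_{\mathbf c}$ is optimal in the MDP on cells whose rewards and transitions are $w$-averages. It is therefore greedy for the solution of

$$
\bar Q(s,a)=\sum_{u\in[s]}w(u)\Big[R(u,a)+\gamma\sum_{s'}P(s'\mid u,a)\max_b\bar Q(s',b)\Big].\tag{1}
$$

### 3.2 Measuring Decision-Relevancy

Fix a reference policy $\pi$ and let $Q=Q^\pi$. The following quantities are due to Raman et al. (2026).

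**Definition (Q-Distance and Abstraction Error).** For a pair $p=(s,s')\in\mathcal S^2$ and a concept set $\mathbf c$, let

$$
D_p=\max_a|Q(s,a)-Q(s',a)|,\qquad \epsilon(\mathbf c)=\max\{D_p:\mathbf c\text{ merges }p\}.
$$

In particular, $\mathbf c$ separates every pair $p$ with $D_p>\epsilon(\mathbf c)$.

### 3.3 Benefits of Small Abstraction Error

**Proposition 1.** *Let $Q=Q^*$ and $\epsilon=\epsilon(\mathbf c)$. For every state $s$, the loss $V^*(s)-V^{\pi_{\mathbf c}}(s)$ is at most*

$$
\frac{\epsilon}{1-\gamma}\ \text{ under (A)},\qquad \frac{2\epsilon}{1-\gamma}\ \text{ under (B)},\qquad \frac{2\epsilon}{(1-\gamma)^2}\ \text{ under (C)}.
$$

We prove this by bounding the loss from a single action (full proof in Appendix B). For (A), it suffices to play in each cell the action whose worst value over the cell is largest.

## 4 Concept Selection

### 4.1 The DRS Program

The binary variable $x_j$ records whether $c_j$ is selected. The binary variable $Y_p$ gives credit for separating the pair $p\in\mathcal S^2$. Let $B$ be the set of pairs on which the reference policy takes different actions. Given distances $D$, DRS solves

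$$
\begin{aligned}
\min_{\mathbf x,\mathbf Y\text{ binary}}\quad&\sum_pD_p(1-Y_p)\\
\text{s.t.}\quad&\sum_jx_j\le k&&\text{(budget)}\\
&Y_p\le\sum_jx_j\,\mathbf 1[c_j\text{ separates }p]\quad\text{for all }p&&\text{(separation)}\\
&Y_q\le Y_p\quad\text{whenever }D_q\le D_p&&\text{(order)}\\
&\sum_{p\in B}Y_p\ge\rho|B|.&&\text{(coverage)}
\end{aligned}
$$

We call this program $\mathrm{DRS}(D,\rho)$.

### 4.2 Performance Guarantees

**Theorem 2.** *Suppose $\max_{s,a}|\hat Q(s,a)-Q(s,a)|\le\delta$, and let $\hat D$ be the Q-distance computed from $\hat Q$. For any $\rho$, let $(\hat{\mathbf x},\hat{\mathbf Y})$ be an optimal solution of $\mathrm{DRS}(\hat D,\rho)$, and put $\hat{\mathbf c}=\{c_j:\hat x_j=1\}$. Then every set $\mathbf c$ of at most $k$ concepts satisfies*

$$
\epsilon(\hat{\mathbf c})\le\epsilon(\mathbf c)+4\delta.\tag{2}
$$

*If $Q=Q^*$, then under each of (A), (B), and (C), and for every state $s$,*

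$$
V^{\pi_{\mathbf c}}(s)-V^{\pi_{\hat{\mathbf c}}}(s)\le\frac{2(\epsilon(\mathbf c)+4\delta)}{(1-\gamma)^2}.\tag{3}
$$

We prove this in Appendix B by turning a violation of (2) into a cheaper feasible solution. Taking $\delta=0$ gives the optimality theorem of Raman et al., now for every $\rho$ at which the program is feasible. Taking $\mathbf c$ to be the selection made with exact distances gives both inequalities of their robustness theorem, with the same constants.

The condition $Q=Q^*$ in (3) is implicit in their work, since the abstraction theorem they apply concerns $Q^*$. It cannot be dropped (Example 1 in Appendix A).

One may also define $\pi_{\mathbf c}$ to maximize expected value under an initial distribution $\mu$. Our proof then gives (3) in expectation over $\mu$. For that definition, the statewise inequality is false (Example 2).

## 5 Related Work

**Concept Selection.** The DRS program, its guarantees, and the estimate $|\hat D_p-D_p|\le2\delta$ come from Raman et al. (2026). They also observe that the order constraint makes $\mathbf Y$ a threshold vector. Our proof differs in taking the threshold from a violating pair and comparing the two solutions coordinate by coordinate. This handles estimation error and coverage in the same step.

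**Bottleneck Optimization.** Thresholding is a classical method for min–max problems (Edmonds and Fulkerson, 1970). The closest integer programs we know are for the $p$-center problem. Elloumi et al. (2004) use one binary variable per distance level, and Ales and Elloumi (2018) explicitly order these variables. Our exchange is an argument of this family.

**State Abstractions.** We claim no novelty for the bounds in Proposition 1. The passage from approximate action values to the loss of a greedy policy follows Singh and Yee (1994). Applying their bound to the midpoint of each cell's range of action values also gives (A). The contraction estimate in (C) goes back to Tsitsiklis and Van Roy (1996). The resulting loss bound appears in Hutter (2014) and Abel et al. (2016), and Jiang (2018) gives a short contraction proof. Van Roy (2006) and Russo (2020) study when aggregation costs a second factor of $1/(1-\gamma)$.

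## 6 Discussion and Conclusion

Optimality and robustness of DRS follow from one comparison. It needs no description of the optimum, no estimated abstraction error, and no separate theorem for exact values. It also shows that, with exact values, $\rho$ affects the feasibility of the program but not the abstraction error attained. Like the original proof, ours relies on the order constraint, so it does not cover the variant without that constraint that Raman et al. use in their experiments.

## References

Abel, D., Hershkowitz, D. E., and Littman, M. L. Near optimal behavior via approximate state abstraction. *ICML*, 2016. arXiv:1701.04113.

Ales, Z. and Elloumi, S. Compact MILP formulations for the $p$-center problem. *ISCO*, 2018. arXiv:2302.04591.

Edmonds, J. and Fulkerson, D. R. Bottleneck extrema. *Journal of Combinatorial Theory*, 8:299–306, 1970.

Elloumi, S., Labbé, M., and Pochet, Y. A new formulation and resolution method for the $p$-center problem. *INFORMS Journal on Computing*, 16(1):84–94, 2004.

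Hutter, M. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

Jiang, N. Notes on state abstractions. Lecture notes, University of Illinois, 2018.

Raman, N., Milani, S., and Fang, F. Selecting decision-relevant concepts in reinforcement learning. arXiv:2604.04808, 2026.

Russo, D. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.

Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

Van Roy, B. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2):234–244, 2006.

## Appendix A: Scope of the Value Bound

These examples show that two broader readings of (3) are false. The proofs do not depend on them. Both use actions $\{a,b\}$, $\rho=0$, and $k=K$. A selection that merges only pairs at distance zero is optimal, because setting $Y_p=1$ exactly on the pairs at positive distance gives cost zero.

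**Example 1 (Suboptimal reference policy).** Take states $s_0,s_a,s_b,u,\bot$ and $\gamma>0$. From $s_0$, either action leads to $s_a$ or $s_b$ with equal probability. Action $a$ at $s_a$ and action $b$ at $s_b$ lead to $u$. All other moves lead to $\bot$. The only nonzero reward is $R(u,a)=1$.

Let the reference policy always play $b$, so that $Q=R$, and let $\delta=0$. The bank consists of the five state indicators. The whole bank $\mathbf c$ and the single concept $\hat{\mathbf c}=\{\mathbf 1_u\}$ both have error zero, so both are optimal selections. However, $V^{\pi_{\mathbf c}}(s_0)=\gamma^2$, while every policy based on $\hat{\mathbf c}$ has value at most $\gamma^2/2$ at $s_0$. The right side of (3) is zero.

**Example 2 (Optimizing for an initial distribution).** Let $\gamma=0.9$. Each entry below gives the reward and the next state.

| State | Action $a$ | Action $b$ |
|---|---|---|
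| $u_0$ | $-1,\ u_0$ | $0,\ u_0$ |
| $u_i\ (i=1,2)$ | $0,\ v_{i-1}$ | $-8^i,\ \bot$ |
| $v_i\ (i=0,1,2)$ | $0,\ v_i$ | $-8^i,\ v_i$ |
| $\bot$ | $0,\ \bot$ | $0,\ \bot$ |

Here $V^*=0$ and $Q=Q^*=R$. Obtain $\hat Q$ by changing the four entries at $u_0$ and $v_0$ to $-1/2$, so that $\delta=1/2$. Let $\hat{\mathbf c}$ consist of the indicators of the three sets $\{u_i,v_i\}$. Let the bank be $\mathbf c=\hat{\mathbf c}\cup\{\mathbf 1_{u_0}\}$. Then $\hat{\mathbf c}$ is optimal for $\hat D$, and $\mathbf c$ is optimal for $D$ with $\epsilon(\mathbf c)=0$.

Let $\mu$ be proportional to $1,t,t^2$ on $u_0,u_1,u_2$ and to $t^3$ on every other state. For small $t>0$, a $\mu$-optimal deterministic concept-based policy maximizes $(V(u_0),V(u_1),V(u_2))$ lexicographically. With $\hat{\mathbf c}$, this forces three choices:

- It plays $b$ at $u_0$, so $V(v_0)=-10$.
- It plays $b$ at $u_1$, since $-8>-9$, so $V(v_1)=-80$.
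- It plays $b$ at $u_2$, since $-64>-72$, so $V(v_2)=-640$.

With $\mathbf c$, a $\mu$-optimal policy has value zero everywhere. The gap at $v_2$ is therefore $640$, while the right side of (3) is $400$.

## Appendix B: Proofs

**Proof of Proposition 1.** Suppose a policy $\sigma$ satisfies $Q^*(s,\sigma(s))\ge V^*(s)-\eta$ for all $s$, and let $L=\max_s(V^*(s)-V^\sigma(s))$. The Bellman equations give $Q^*(s,\sigma(s))-V^\sigma(s)\le\gamma L$. Hence $L\le\eta+\gamma L$, that is, $L\le\eta/(1-\gamma)$. (If $\sigma$ randomizes, average over its action.) It remains to find $\eta$.

For (A), let $\sigma$ play on each cell an action maximizing $\min_{u\in[s]}Q^*(u,\cdot)$. Then

$$
Q^*(s,\sigma(s))\ \ge\ \min_{u\in[s]}Q^*(u,\sigma(s))\ \ge\ \min_{u\in[s]}Q^*(u,\pi^*(s))\ \ge\ V^*(s)-\epsilon,
$$

so $\eta=\epsilon$ works. The best policy based on $\mathbf c$ for a given start state, or start distribution, does at least as well there as $\sigma$.

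For (B) and (C), let $E=\max_{s,a}|\bar Q(s,a)-Q^*(s,a)|$. An action maximizing $\bar Q(s,\cdot)$ is within $2E$ of maximizing $Q^*(s,\cdot)$, so $\eta=2E$ works for $\sigma=\pi_{\mathbf c}$. Averaging $Q^*$ over a cell changes it by at most $\epsilon$, so $E\le\epsilon$ under (B). Under (C), the bracket in (1) is within $\gamma E$ of $Q^*(u,a)$. Thus $E\le\epsilon+\gamma E$, that is, $E\le\epsilon/(1-\gamma)$. $\square$

**Proof of Theorem 2.** By the triangle inequality, $|\hat D_q-D_q|\le2\delta$ for every pair $q$. Suppose that $\hat{\mathbf c}$ merges a pair $p$ with $D_p>\epsilon(\mathbf c)+4\delta$. Let $\mathbf x$ select $\mathbf c$, and set

$$
Y_q=\mathbf 1[\hat D_q\ge\hat D_p].
$$

The budget and order constraints hold by construction. Separation holds because $Y_q=1$ implies

$$
D_q\ \ge\ \hat D_q-2\delta\ \ge\ \hat D_p-2\delta\ \ge\ D_p-4\delta\ >\ \epsilon(\mathbf c),
$$

so that $\mathbf c$ separates $q$.

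Since $\hat{\mathbf c}$ merges $p$, we have $\hat Y_p=0$. The order constraint then gives $\hat Y_q=0$ whenever $\hat D_q<\hat D_p$. Thus $\mathbf Y\ge\hat{\mathbf Y}$ in every coordinate, with strict inequality at $p$. It follows that $(\mathbf x,\mathbf Y)$ also satisfies coverage, and that its cost is lower by at least $\hat D_p\ge D_p-2\delta>0$. This contradicts optimality and proves (2).

Finally, if $Q=Q^*$, then $V^{\pi_{\mathbf c}}\le V^*$, Proposition 1, and (2) give

$$
V^{\pi_{\mathbf c}}(s)-V^{\pi_{\hat{\mathbf c}}}(s)\ \le\ \frac{2\epsilon(\hat{\mathbf c})}{(1-\gamma)^2}\ \le\ \frac{2(\epsilon(\mathbf c)+4\delta)}{(1-\gamma)^2}.\qquad\square
$$
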